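# SMOOTHING AND THE OPTIMAL GRADIENT EXPONENT OF REGULAR MERIT FUNCTIONS FOR $P_0$ COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kanzow and Pieper attributed the reliability of their Jacobian smoothing method to a regularizing effect of the smoothing parameter. We measure this effect. Tying the parameter to the smoothed Fischer-Burmeister residual gives a continuously differentiable merit function. For bounded data with a $P_0$ Jacobian in dimension $n$, its gradient is at least a constant times the $(2n+1)$st power of the residual. If the Jacobian is $P_0$ only after adding $\varepsilon I$, stationary points have residual $O(\sqrt\varepsilon)$. Both exponents are optimal among all merit functions of $(x,F(x))$ which satisfy a local $C^4$ and nondegeneracy condition. Under a weaker regularity condition, the optimal gradient exponent is $n+1$. We also derive a Jacobian smoothing method with residual $O(k^{-1/(4n)})$ on $P_0$ problems with a bounded level set and a locally Lipschitzian Jacobian. On an explicit family it halves a small residual $\delta$ in $O(\delta^{-4n})$ iterations, whereas the original method with its monotone line search needs $\Omega(\delta^{-3^n})$.

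**Key Words:** Nonlinear complementarity problem, Jacobian smoothing, merit function, $P_0$-matrix, gradient inequality.

## 1 Introduction

Given a continuously differentiable map $F:\mathbb R^n\to\mathbb R^n$, the problem NCP($F$) asks for a vector $x$ with
$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0.$$
For $\mu\ge0$, put
$$\varphi_\mu(a,b):=\sqrt{a^2+b^2+2\mu}-a-b,\qquad \Phi_\mu(x):=\big(\varphi_\mu(x_i,F_i(x))\big)_{i=1}^n,\qquad \Psi_\mu:=\tfrac12\|\Phi_\mu\|^2,$$
and omit the index if $\mu=0$. Thus $\varphi$ is the Fischer-Burmeister function [8], $\varphi_\mu$ is its smoothing from [9], and the zeros of $\Phi$ are the solutions of NCP($F$). We call $\|\Phi(x)\|$ the residual. Three lines of earlier work are relevant here.

**Merit Function Methods:** Facchinei and Soares [7] proved that a stationary point $x$ of $\Psi$ is a solution if $F'(x)$ is a $P_0$-matrix, i.e., has nonnegative principal minors. This justifies the gradient safeguard in the Newton method of De Luca, Facchinei and Kanzow [5]. The theorem does not say what happens if $x$ is only nearly stationary or $F'(x)$ is only nearly $P_0$.

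**Smoothing and Regularization Methods:** These methods keep a perturbation parameter from becoming too small relative to the residual. See Burke and Xu [1] and Qi, Sun and Zhou [14] for smoothing, and [6, 15] for Tikhonov regularization. Polynomial iteration bounds are known for a smoothing method in symmetric cone programming [4]. For sufficient matrices, interior-point bounds depend on the handicap of the matrix [11, 13]. These results do not cover the class $P_0$, for which the linear problem is already NP-hard [11].

**Jacobian Smoothing Methods:** Chen, Qi and Sun [3] compute their direction from $\Phi_\mu'(x)d=-\Phi(x)$. Kanzow and Pieper [10] extended this method to arbitrary $F$ by adding gradient steps for $\Psi$. They needed such a step only once in their reported tests, and suggested that $\mu$ regularizes the problem [10, Section 7].

We ask how strong this regularization is, and whether another reformulation could do better. We compare merit functions $\theta(x,F(x))$ by two exponents, both required to hold uniformly over bounded data:

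- *Gradient exponent $m$:* the gradient has norm at least $c\|\Phi(x)\|^m$ whenever $F'(x)$ is $P_0$.
- *Defect exponent $\ell$:* at a stationary point, $F'(x)+\varepsilon I$ with $\varepsilon\geq 0$ can be $P_0$ only if $\varepsilon\ge c\|\Phi(x)\|^\ell$.

Smaller exponents are better. We call $\theta$ regular if it is $C^4$ and nondegenerate near one particular strictly complementary pair. Definition 2.2 gives this condition and a weaker one. Our results on the best possible exponents are as follows.

| class of merit functions | $m$ | $\ell$ | attained by |
|---|---|---|---|
| regular | $2n+1$ | $2$ | smoothing |
| weakly regular | $n+1$ | $1$ | Tikhonov-type regularization |
| regular and separable, such as $\Psi$ | $\ge3^n$ | $\ge2\cdot3^{n-1}$ | (lower bounds only) |

The first line is the main result: smoothing regularizes as much as any regular merit function can. The optimal function is obtained by letting $\mu$ solve a scalar equation. Its level sets are neighbourhoods of the smoothing path of the kind used in [1], so the coupling of $\mu$ with the residual is not itself new. We are not aware, however, of earlier lower bounds which apply to nonseparable merit functions. The last line serves as a contrast. It uses a chain of powers, a device familiar from Łojasiewicz inequalities for polynomials [12].

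The algorithm in [10] can lose the benefit of smoothing because its safeguard uses $\Psi$. We prove this on an explicit family and give a modification which keeps the benefit.

Section 2 contains definitions and auxiliary facts. The merit function is constructed in Section 3, and its optimality is proved in Section 4. Sections 5 and 6 present and analyse the algorithm. Section 7 compares it with the original one, and Section 8 lists some limitations.

Our notation is as follows. We write $\|\cdot\|$ for the Euclidean and the spectral norm, $e$ for the vector of ones, and $\kappa:=\sqrt{2n}$. The *defect* of a square matrix is
$$\operatorname{def}M:=\min\{\varepsilon\ge0 \mid M+\varepsilon I\text{ is a }P_0\text{-matrix}\}.$$
If $M$ is triangular up to a simultaneous permutation of rows and columns, then $\operatorname{def}M=\max\{0,-\min_iM_{ii}\}$. If an algorithm stops, we continue its sequence of iterates as a constant sequence.

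## 2 Preliminaries

A *merit function* is a $C^1$ function $\theta:\mathbb R^n\times\mathbb R^n\to[0,\infty)$ whose zeros are the pairs with $x\ge0$, $y\ge0$, $x^Ty=0$. We write $\theta_F(x):=\theta(x,F(x))$. The function is *separable* if $\theta(x,y)=\sum_i\psi_i(x_i,y_i)$.

**Definition 2.1.** *For $R,L>0$, consider all $C^1$ maps $F$ and points $x$ with $\|x\|\le R$, $\|F(x)\|\le R$ and $\|F'(x)\|\le L$. Let $m,\ell>0$.*

*(a) $\theta$ has gradient exponent $m$ if, for all $R,L$, there is $c>0$ such that $\|\nabla\theta_F(x)\|\ge c\|\Phi(x)\|^m$ for all such $F,x$ with $\operatorname{def}F'(x)=0$.*

*(b) $\theta$ has defect exponent $\ell$ if, for all $R,L$, there is $c>0$ such that $\operatorname{def}F'(x)\ge c\|\Phi(x)\|^\ell$ for all such $F,x$ with $\nabla\theta_F(x)=0$.*

**Definition 2.2.** *A merit function is*

*(a) regular if it is $C^4$ near $(e,0)$ and $\nabla^2_{yy}\theta(e,0)$ is positive definite;*

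*(b) weakly regular if $\nabla_y\theta(e,\cdot)$ is a bi-Lipschitz map between two neighbourhoods of $0$, and $\nabla_x\theta(e,\cdot)$ has Lipschitz constant $O(\delta)$ on the ball $\|y\|\le\delta$ as $\delta\downarrow0$.*

Every $(x,0)$ with $x>0$ minimizes $\theta$, so $\nabla\theta(x,0)=0$. For regular $\theta$, this gives
$$\nabla\theta(e,0)=0,\qquad\nabla^2_{xy}\theta(e,0)=0.\tag{1}$$
Hence regular functions are weakly regular. The Fischer-Burmeister merit function is regular. Its penalized version [2] is weakly regular, since each summand is analytic with positive curvature on either side of $y_i=0$.

The next inequalities are taken from [10, Corollary 2.4] and [16].

**Proposition 2.3.** *For all $\mu,\nu\ge0$, $x\in\mathbb R^n$ and $a,b\in\mathbb R$,*
$$\|\Phi_\mu(x)-\Phi_\nu(x)\|\le\kappa|\sqrt\mu-\sqrt\nu|,\qquad|\min\{a,b\}|\le2|\varphi(a,b)|.$$

Given $x$ and $\mu\ge0$, let
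$$r_i:=\sqrt{x_i^2+F_i(x)^2+2\mu},\qquad a_i:=1-x_i/r_i,\qquad b_i:=1-F_i(x)/r_i,$$
with $a_i=b_i=1$ if $r_i=0$. Then $a_i,b_i\in[0,2]$ and $a_i+b_i\ge2-\sqrt2$. With $A:=\operatorname{diag}(a_i)$ and $B:=\operatorname{diag}(b_i)$, put $J_\mu(x):=A+BF'(x)$. We have $\Phi_\mu'=-J_\mu$ for $\mu>0$, and
$$\nabla\Psi_\mu(x)=-J_\mu(x)^T\Phi_\mu(x)\qquad(\mu\ge0),\tag{2}$$
where the case $\mu=0$ is [10, Proposition 2.5].

**Lemma 2.4.** *If $\mu>0$, $R>0$ and $x_i\le R$, then $a_i\ge\mu/(R^2+2\mu)$.*

**Proof.** If $x_i\le0$, then $a_i\ge1$. Otherwise $x_i/r_i\le t:=R/\sqrt{R^2+2\mu}$, and $1-t\ge(1-t^2)/2$. □

**Lemma 2.5.** *Let $A,B$ be any diagonal matrices with entries $b_i\ge0$ and $a_i\ge\varepsilon b_i$, where $\varepsilon:=\operatorname{def}M$. Then $\det(A+BM)\ge\prod_i(a_i-\varepsilon b_i)$.*

**Proof.** Write $A+BM=(A-\varepsilon B)+B(M+\varepsilon I)$. Its determinant equals
$$\sum_{S\subseteq\{1,\dots,n\}}\ \prod_{i\notin S}(a_i-\varepsilon b_i)\prod_{i\in S}b_i\ \det(M+\varepsilon I)_{SS}.$$
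All terms are nonnegative, and we keep the one with $S=\emptyset$. □

## 3 Self-Consistent Smoothing

Fix $\alpha\in(0,1)$. For $s\ge0$, let
$$\mu(s):=(\alpha s/\kappa)^2,\qquad H(x,s):=\|\Phi_{\mu(s)}(x)\|.$$
By Proposition 2.3, $H(x,\cdot)$ is a contraction of $[0,\infty)$ with constant $\alpha$. We may therefore define $s(x)$ and $\Theta(x)$ by
$$s(x)=H(x,s(x)),\qquad\Theta(x):=\tfrac12s(x)^2.\tag{3}$$
A fixed point step for (3) costs $O(n)$ operations and no new evaluation of $F$.

**Proposition 3.1.** *The following statements hold:*

*(a) $(1-\alpha)s(x)\le\|\Phi(x)\|\le(1+\alpha)s(x)$.*

*(b) If $H(x,\bar s)\le\bar s-\Delta$ with $\Delta\ge0$, then $s(x)\le\bar s-\Delta/2$.*

*(c) $\Theta$ is continuously differentiable. With $\mu=\mu(s(x))$, we have $\nabla\Theta(x)=\omega\nabla\Psi_\mu(x)$ for some $\omega\in[\frac1{1+\alpha},\frac1{1-\alpha}]$.*

*(d) $\Theta=\theta_F$ for a regular merit function $\theta$ which does not depend on $F$.*

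**Proof.** (a) We have $|s(x)-\|\Phi(x)\||=|H(x,s(x))-H(x,0)|\le\alpha s(x)$.

(b) The function $s\mapsto s-H(x,s)$ is strictly increasing and has Lipschitz constant $2$. It vanishes at $s(x)$ and is at least $\Delta$ at $\bar s$.

(c) The fixed point of a uniform contraction depends continuously on $x$. If $s(x)>0$, then $H$ is $C^1$ near $(x,s(x))$ and $|\partial_sH|\le\alpha$. The implicit function theorem gives $\nabla s=\nabla_xH/(1-\partial_sH)$. Multiplying by $s=H$ yields the formula, with $\omega=1/(1-\partial_sH)$.

If $s(\bar x)=0$, then $\Theta(x)=O(\|x-\bar x\|^2)$ by (a), so $\nabla\Theta(\bar x)=0$. By (2), $\nabla\Theta(x)=O(s(x))$ near $\bar x$. Hence the gradient is continuous at $\bar x$.

(d) Define $\theta(x,y)$ by (3) with an independent variable $y$ in place of $F(x)$. The proofs of (a) and (c) show that $\theta$ is a merit function. The value $T=\theta(x,y)$ solves
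$$T=\tfrac12\sum_i\varphi_{\alpha^2T/n}(x_i,y_i)^2.$$
The right-hand side is analytic near $(x,y,T)=(e,0,0)$, and its gradient vanishes at this point. By the implicit function theorem, $\theta$ is analytic near $(e,0)$. Since $T=O(\|y\|^2)$ and $\varphi_\mu(1,b)=-b+O(b^2+\mu)$, we get $\theta(e,y)=\frac12\|y\|^2+O(\|y\|^3)$. □

The essential property is (c). Although $\mu$ varies with $x$, the gradient of $\Theta$ is a positive multiple of the gradient for frozen $\mu$.

**Theorem 3.2.** *Suppose that $s:=s(x)>0$, and let $\mu:=\mu(s)$, $R\ge\max\{s,x_1,\dots,x_n\}$ and $L\ge\|F'(x)\|$. If*
$$\operatorname{def}F'(x)\le u:=\frac{\alpha^2s^2}{16nR^2},$$
*then*
$$\|\nabla\Theta(x)\|\ \ge\ \tfrac12\|\nabla\Psi_\mu(x)\|\ \ge\ \Big(\frac u{1+L}\Big)^ns.\tag{4}$$
*In particular, the merit function defined by (3) has gradient exponent $2n+1$ and defect exponent $2$.*

**Proof.** Since $2\mu\le R^2$, Lemma 2.4 gives $a_i\ge\mu/(2R^2)=4u$. As $b_i\le2$, Lemma 2.5 yields $\det J_\mu(x)\ge(2u)^n$. Moreover, $\|J_\mu(x)\|\le2(1+L)$. The smallest singular value of $J_\mu(x)$ is therefore at least
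$$\frac{(2u)^n}{(2(1+L))^{n-1}}\ge2\Big(\frac u{1+L}\Big)^n.$$
Now (4) follows from (2), the identity $\|\Phi_\mu(x)\|=s$ and Proposition 3.1 (c).

Under the bounds in Definition 2.1, $s$ is bounded and comparable to $\|\Phi(x)\|$, so a fixed $R$ can be used above. Then (4) gives the gradient exponent. At a stationary point with $s>0$, (4) fails, so $\operatorname{def}F'(x)>u$. This gives the defect exponent. □

## 4 Optimality

Until the end of Theorem 4.3, $\theta$ is a weakly regular merit function which has some gradient exponent or some defect exponent. We set
$$q:=2\ \text{ if $\theta$ is regular},\qquad q:=1\ \text{ otherwise}.$$

We use $w:=\nabla_y\theta(e,y)$ as a coordinate near $y=0$, denote the inverse map by $y(w)$, and put $v(w):=\nabla_x\theta(e,y(w))$. For any matrix $M$, the affine map $F(x):=y(w)+M(x-e)$ satisfies
$$\nabla\theta_F(e)=v(w)+M^Tw,\qquad\|\Phi(e)\|\ge c_0\|w\|_\infty\tag{5}$$
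for small $w$, with a constant $c_0>0$. Either part of Definition 2.1 thus implies
$$v(w)+M^Tw\ne0\quad\text{for all small }w\ne0\text{ and all $P_0$-matrices with }\|M\|\le1.\tag{6}$$

Our test matrices come from trees. A map $\pi$ of $\{1,\dots,n\}$ into itself is a *tree with root $j$* if $\pi(j)=j$ and every index reaches $j$ under iteration of $\pi$.

**Lemma 4.1.** *Let $w$ be small, $v:=v(w)$, and let $\pi$ be a tree with root $j$ such that*
$$w_{\pi(i)}\ne0\quad\text{and}\quad n|v_i|\le|w_{\pi(i)}|\qquad\text{for all }i.$$
*Then $v_jw_j>0$, and there are matrices $M,M_0$ of norm at most $1$ with*
$$v+M^Tw=0,\quad\operatorname{def}M=v_j/w_j,\qquad\|v+M_0^Tw\|=|v_j|,\quad\operatorname{def}M_0=0.$$

**Proof.** Put $M_{\pi(i),i}:=-v_i/w_{\pi(i)}$, and let all other entries be zero. Then $v+M^Tw=0$, and the Frobenius norm of $M$ is at most $1$. Ordering the indices by their distance from the root makes $M$ triangular. Its only possibly nonzero diagonal entry is $M_{jj}=-v_j/w_j$. By (6), $M$ is not a $P_0$-matrix, so $v_jw_j>0$. Replacing $M_{jj}$ by zero gives $M_0$. □

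**Lemma 4.2.** *There is $K\ge1$ such that, for all small $\delta>0$,*
$$n\|v(w)-v(w')\|_\infty\le K\delta^q\|w-w'\|_\infty\qquad\text{if }\|w\|_\infty,\|w'\|_\infty\le\delta.$$

**Proof.** For $q=1$, this follows from Definition 2.2 (b). Let $\theta$ be regular. Then $v$ is $C^3$, and (1) gives $v(w)=Q(w)+O(\|w\|^3)$, where each $Q_j$ is a quadratic form.

Fix $j$ and a vector $z$ with $z_j\ne0$. For small $t>0$, Lemma 4.1 applies to $w=\pm tz$ and the constant map $\pi\equiv j$. Hence $\pm z_jv_j(\pm tz)>0$. Dividing by $t^2$ and letting $t\downarrow0$ gives $\pm z_jQ_j(z)\ge0$. Thus $Q_j$ vanishes on a dense set, so $Q=0$. It follows that $v'(w)=O(\|w\|^2)$. □

**Theorem 4.3.** *Every gradient exponent $m$ and every defect exponent $\ell$ of $\theta$ satisfy*
$$m\ge qn+1,\qquad\ell\ge q.$$
*If $\theta$ is separable, then $m\ge(q+1)^n$ and $\ell\ge q(q+1)^{n-1}$.*

**Proof.** Let $\delta$ be small, so that in particular $2K\delta^q<1$. Put $\delta_k:=\delta(2K\delta^q)^{k-1}$ and
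$$W_k:=\{w\mid w_i=\delta_i\text{ for }i<k,\ \ |w_i|\le\delta_k\text{ for }i\ge k\},\qquad k=1,\dots,n.$$
These boxes satisfy $W_1\supseteq\dots\supseteq W_n$. The proof has three parts.

(a) We show by induction on $k$ that
$$n|v_j(w)|\le\delta_{k+1}\qquad\text{for all }w\in W_k\text{ and }j\ge k.\tag{7}$$
For $k=1$, this follows from Lemma 4.2 and $v(0)=0$.

Let $k\ge2$, and assume (7) for all smaller indices. Fix $w\in W_k$ and $j\ge k$. Let $w^\pm\in W_k$ be obtained from $w$ by replacing $w_j$ with $\pm\delta_k$. Consider the tree with root $j$ given by
$$\pi(i):=i+1\quad(i\le k-2),\qquad\pi(i):=j\quad(i\ge k-1).$$
For $i\le k-2$, statement (7) on $W_i$ gives $n|v_i(w^\pm)|\le\delta_{i+1}=w^\pm_{i+1}$. For $i\ge k-1$, statement (7) on $W_{k-1}$ gives $n|v_i(w^\pm)|\le\delta_k=|w_j^\pm|$. Lemma 4.1 therefore yields
$$v_j(w^-)<0<v_j(w^+).$$
So $v_j$ has a zero on the segment $[w^-,w^+]$. This segment contains $w$ and has length $2\delta_k$. By Lemma 4.2, $n|v_j(w)|\le2K\delta^q\delta_k=\delta_{k+1}$, which proves (7).

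(b) The vector $w:=(\delta_1,\dots,\delta_n)$ lies in every $W_k$, so $n|v_i(w)|\le\delta_{i+1}$ for all $i$. Lemma 4.1 applies with $\pi(i):=\min\{i+1,n\}$. Both resulting affine problems in (5) have residual at least $c_0\delta$ at $e$.

The problem with matrix $M_0$ is a $P_0$ problem, and its gradient at $e$ has norm at most $\delta_{n+1}=(2K)^n\delta^{qn+1}$. For the problem with matrix $M$, the point $e$ is stationary, and the defect is at most $\delta_{n+1}/\delta_n=2K\delta^q$. Letting $\delta\downarrow0$ gives $m\ge qn+1$ and $\ell\ge q$.

(c) If $\theta$ is separable, then $v_i$ depends only on $w_i$, and Lemma 4.2 gives $n|v_i(w)|\le K|w_i|^{q+1}$. Repeat (b) with $w_1:=\delta$ and $w_{i+1}:=Kw_i^{q+1}$. Then
$$|v_n|=O\big(\delta^{(q+1)^n}\big),\qquad v_n/w_n=O\big(\delta^{q(q+1)^{n-1}}\big),$$
which proves the last assertion. □

Together with Proposition 3.1 (d) and Theorem 3.2, this gives our main result.

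**Corollary 4.4.** *Among all regular merit functions in dimension $n$, the smallest gradient exponent is $2n+1$ and the smallest defect exponent is $2$. The function defined by (3) attains both.*

Regularity cannot be omitted here, because the bounds for $q=1$ are attained as well.

**Proposition 4.5.** *There is a weakly regular merit function with gradient exponent $n+1$ and defect exponent $1$.*

**Proof.** Let $c:=1/(4\sqrt n)$, $G_i(x):=c\arctan x_i$ and $f(x,z):=\frac12\sum_i\varphi(x_i,z_i)^2$. Define $\theta(x,y):=s^2/2$ by
$$s=\sqrt{2f(x,y+sG(x))}.\tag{8}$$
The right-hand side has Lipschitz constant $2\|G(x)\|\le\pi/4$ in $s$, and it is $C^1$ where it is positive. The proofs of Proposition 3.1 (a) and (c) therefore apply with $\alpha=\pi/4$. They show that $\theta$ is a merit function, that $s$ is comparable to $\|\Phi(x)\|$ for $y=F(x)$, and that
$$\nabla\theta_F(x)=-\omega J^T\tilde\Phi,\qquad J=(A+sBG'(x))+BF'(x),\qquad\|\tilde\Phi\|=s,\qquad\omega\ge\tfrac12.$$
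Here $\tilde\Phi,A,B$ belong to the map $F+sG$ with frozen $s$ and $\mu=0$.

Let $\|x\|\le R$ and $\operatorname{def}F'(x)\le u:=cs/(2+2R^2)$. Since $sG'_{ii}(x)\ge2u$, Lemma 2.5 gives
$$\det J\ge\prod_i(a_i+ub_i)\ge\big((2-\sqrt2)\min\{1,u\}\big)^n.$$
Both exponents follow as in Theorem 3.2.

To check weak regularity, fix $x=e$ and use $z:=y+sG(e)$ as a coordinate. Then $s=\hat s(z):=\sqrt{2f(e,z)}$ and $y=z-\hat s(z)G(e)$. For $z\ne0$, differentiation of (8) gives
$$\nabla_y\theta=\omega\nabla_zf,\qquad\nabla_x\theta=\omega\,[\nabla_xf+\hat sG'(e)\nabla_zf],\qquad\omega=\frac1{1-G(e)^T\nabla\hat s}.$$
Since $\nabla^2_{zz}f(e,0)=I$, both $\|\nabla\hat s\|$ and $\hat s\|\nabla^2\hat s\|$ are at most $1+o(1)$ as $z\to0$. Moreover, $\|G(e)\|=\pi/16<1/5$. For small $z\neq0$, we thus have $|\omega-1|\le1/4$ and $\|\nabla_zf\|\,\|\nabla\omega\|\le5/16$.

Hence the Jacobians of $z\mapsto y$ and $z\mapsto\nabla_y\theta$ lie within $2/3$ of $I$. Both maps are continuous at $0$, so they are bi-Lipschitz between neighbourhoods of $0$. Finally, the bracket above is $O(\|z\|^2)$ with derivative $O(\|z\|)$, and $\nabla\omega=O(1/\|z\|)$. So $z\mapsto\nabla_x\theta$ has derivative $O(\|z\|)$. □

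## 5 Algorithm

We now use $\Theta$ to globalize the mixed Newton equation of [3, 10]. Equation (3) replaces the updating rules for the smoothing parameter.

**Algorithm 5.1.**

*(S.0) Choose $x^0\in\mathbb R^n$, $\alpha,\lambda,\eta\in(0,1)$ and $\sigma\in(0,\frac12]$. Set $k:=0$.*

*(S.1) Compute $s_k:=s(x^k)$, $\mu_k:=\mu(s_k)$ and $g^k:=\nabla\Psi_{\mu_k}(x^k)$. If $g^k=0$: STOP.*

*(S.2) Let $\nu_k:=\min\{\mu_k,s_k^4\}$. If the system*
$$\Phi'_{\nu_k}(x^k)d=-\Phi(x^k)$$
*has a unique solution $d^k$ and $s(x^k+d^k)\le\eta s_k$, set $x^{k+1}:=x^k+d^k$ and go to (S.4).*

*(S.3) Let $t_k$ be the largest $t\in\{1,\lambda,\lambda^2,\dots\}$ with*
$$\Psi_{\mu_k}(x^k-tg^k)\le\Psi_{\mu_k}(x^k)-\sigma t\|g^k\|^2.\tag{9}$$
*Choose any $x^{k+1}$ with $s(x^{k+1})\le s(x^k-t_kg^k)$.*

*(S.4) Increase $k$ by one and go to (S.1).*

Condition (9) is an Armijo rule for a $C^1$ function, so the algorithm is well-defined for every $F$. The freedom in (S.3) permits a damped Newton step whenever it is at least as good as the gradient step.

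**Lemma 5.2.** *If (S.3) is executed, then $s_{k+1}\le s_k-\sigma t_k\|g^k\|^2/(2s_k)$.*

**Proof.** Put $D:=\sigma t_k\|g^k\|^2$. Since $\Psi_{\mu_k}(x^k)=s_k^2/2$, condition (9) gives
$$H(x^k-t_kg^k,s_k)\le\sqrt{s_k^2-2D}\le s_k-D/s_k.$$
Now apply Proposition 3.1 (b). □

In particular, all iterates lie in $\mathcal L:=\{x\mid s(x)\le s_0\}$.

## 6 Global and Local Convergence

**Theorem 6.1.** *Every accumulation point $x^*$ of a sequence generated by Algorithm 5.1 is a stationary point of $\Theta$.*

**Proof.** By Proposition 3.1 (c), we may assume that the algorithm does not stop. The sequence $s_k$ decreases to $s_*=s(x^*)$. If $s_*=0$, then $x^*$ is a solution.

Otherwise only finitely many steps are accepted in (S.2), and Lemma 5.2 gives $t_k\|g^k\|^2\to0$. Also $\mu_k\to\mu_*:=\mu(s_*)>0$. Suppose that $\nabla\Psi_{\mu_*}(x^*)\ne0$. Since $\nabla\Psi_\mu(x)$ is jointly continuous near $(x^*,\mu_*)$, there is $\bar t>0$ such that (9) holds for all $t\le\bar t$ when $(x^k,\mu_k)$ is close to this point. Then $t_k\|g^k\|^2$ is bounded away from zero on a subsequence, a contradiction. □

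**Theorem 6.2.** *Let $\mathcal L$ be bounded, $F'$ locally Lipschitzian, and $\operatorname{def}F'\le\varepsilon$ on $\mathcal L$. Then*
$$\|\Phi(x^k)\|\le C\max\{\sqrt\varepsilon,\ k^{-1/(4n)}\}\qquad(k\ge1).$$
*The constant $C$ depends only on $n$, the parameters of the algorithm, an upper bound $R>0$ for $s_0$ and the coordinates on $\mathcal L$, and a bound $L$ and a Lipschitz constant $L'$ for $F'$ within distance $1$ of $\mathcal L$.*

**Proof.** We first bound the stepsizes. For $\mu>0$ and $r=\sqrt{a^2+b^2+2\mu}$, we have
$$\|\nabla\varphi_\mu\|\le1+\sqrt2,\qquad\|\nabla^2\varphi_\mu\|\le1/r,\qquad|\varphi_\mu|\le(1+\sqrt2)r.$$
So the Hessian of $\varphi_\mu^2/2$ has norm at most $9$, independently of $\mu$. Using also $\|B\Phi_{\mu_k}(x^k)\|\le2R$, we obtain for $\|d\|\le1$
$$\Psi_{\mu_k}(x^k+d)\le\Psi_{\mu_k}(x^k)+(g^k)^Td+\tfrac12C_1\|d\|^2,\qquad C_1:=9(1+L^2)+2RL'.$$
Since $\|g^k\|\le2(1+L)R$, condition (9) holds for $t\le\bar t:=\min\{1/C_1,\,1/(2(1+L)R)\}$. Hence $t_k\ge\lambda\bar t$.

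Put $u_j:=\alpha^2s_j^2/(16nR^2)$ and $z_j:=u_j/(1+L)\le1$. If $u_k\le\varepsilon$, the assertion follows from Proposition 3.1 (a). Otherwise Theorem 3.2 applies at all $x^j$ with $j\le k$ and gives $\|g^j\|\ge2z_j^ns_j>0$. By (S.2) and Lemma 5.2,
$$s_{j+1}\le(1-cz_j^{2n})s_j,\qquad c:=\min\{1-\eta,\ 2\sigma\lambda\bar t\}.$$
For $j<k$, it follows that
$$z_{j+1}^{-2n}\ge z_j^{-2n}(1-cz_j^{2n})^{-4n}\ge z_j^{-2n}+4nc.$$
Thus $z_k^{2n}\le1/(4nck)$. Since $z_k$ is a fixed multiple of $s_k^2$, Proposition 3.1 (a) completes the proof. □

For the local result, we use that all elements of the C-subdifferential $\partial_C\Phi(x^*)$ are nonsingular at an R-regular solution $x^*$; see [7] and [10, Section 6]. This set consists of the matrices $-(A+BF'(x^*))$, with $a_i,b_i$ as in Section 2 for $\mu=0$, except that any pair with $(1-a_i)^2+(1-b_i)^2\le1$ is allowed if $r_i=0$.

**Theorem 6.3.** *Let $F'$ be locally Lipschitzian. If an accumulation point $x^*$ of $\{x^k\}$ is an R-regular solution, then $x^k\to x^*$ Q-quadratically.*

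**Proof.** All limits of $\Phi'_\nu(x)$ as $x\to x^*$ and $\nu\downarrow0$ lie in $\partial_C\Phi(x^*)$. So these matrices have uniformly bounded inverses near $(x^*,0)$.

Fix $i$, and let $z:=(x_i,F_i(x))$ and $z^*:=(x_i^*,F_i(x^*))$. Consider
$$E:=\varphi(z)-\nabla\varphi_\nu(z)^T(z-z^*).$$
If $z^*\ne0$, then $E=O(\|z-z^*\|^2+\nu)$ by smoothness. If $z^*=0$, then $E=\|z\|-\|z\|^2/\sqrt{\|z\|^2+2\nu}$, which lies in $[0,\sqrt{2\nu}]$. Since $F'$ is locally Lipschitzian, we obtain
$$\|\Phi(x)-\Phi'_\nu(x)(x-x^*)\|=O(\|x-x^*\|^2+\sqrt\nu).\tag{10}$$

Letting $\nu\downarrow0$ shows that $\|\Phi(x)\|$, and hence $s(x)$, is comparable to $\|x-x^*\|$ near $x^*$. As $\sqrt{\nu_k}\le s_k^2$, estimate (10) gives $\|x^k+d^k-x^*\|=O(\|x^k-x^*\|^2)$. Once an iterate is close enough to $x^*$, the test in (S.2) is therefore passed and the distance to $x^*$ is at least halved. The assertion follows by induction. □

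## 7 Comparison with the Original Method

Algorithm 4.1 of [10] has parameters $\rho>0$, $p>2$ and $\sigma\in(0,\frac12)$. We need only three of its properties:

1. Its smoothing parameters satisfy $0\le\mu_k\le\|\Phi(x^0)\|^2/(8n)$.
2. It uses a solution $d$ of $J_{\mu_k}(x^k)d=\Phi(x^k)$ only if $\rho\|d\|^p\le\|\Phi(x^k)\|^2$.
3. Otherwise $x^{k+1}=x^k-t_k\nabla\Psi(x^k)$, where $0<t_k\le1$ and $\Psi(x^{k+1})\le\Psi(x^k)-\sigma t_k\|\nabla\Psi(x^k)\|^2$.

We allow $\mu_k=0$, so the underlying semismooth method [5] is covered as well.

Let $n\ge2$, $N:=3^{n-1}$ and $0<\delta\le10^{-4}$. Let $\varepsilon$ be either $0$ or $4(5\delta)^{2N}$. With $h(t):=\max\{0,t-2\}^2$, define
$$\begin{aligned}F_1(x)&:=\delta+h(x_1),\\F_i(x)&:=1-x_{i-1}+h(x_i)\qquad(1<i<n),\\F_n(x)&:=1-x_{n-1}+h(x_n)+\varepsilon(x_n-1)^2.\end{aligned}\tag{11}$$
Going through the components in order shows that $0$ is the only solution. It is R-regular because $F(0)>0$. The Jacobian is triangular, with defect at most $4\varepsilon$ for $x_n\ge-1$. For $\varepsilon=0$, it is a $P_0$-matrix everywhere.

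We start in
$$U:=\{x\mid\|x-e\|_\infty\le\tfrac18,\ \|\Phi(x)\|\le\delta\}.$$
This is a neighbourhood of $e$, since $\|\Phi(e)\|=|\varphi(1,\delta)|<\delta$.

**Theorem 7.1.** *Assume also that $\delta^2\le\sigma/4$ and $(2\delta)^{4n}<\rho$. Apply a method with properties 1–3 to (11), with $x^0\in U$.*

*(a) If $\varepsilon=0$, then $\|\Phi(x^k)\|\ge0.99\,\delta$ for all $k\le\frac12(5\delta)^{-3^n}$. This remains true for the linear problem obtained by deleting $h$.*

*(b) If $\varepsilon=4(5\delta)^{2N}$, then $\|\Phi(x^k)\|\ge0.99\,\delta$ for all $k$.*

**Proof.** Let $\mathcal T:=\{x\in[\frac12,\frac32]^n\mid\|\Phi(x)\|\le\delta\}$. The function $h$ plays no role on this set. We show in four steps that the iterates in question stay in $\mathcal T$.

*Step 1: Estimates on $\mathcal T$.* Let $x\in\mathcal T$, $y:=F(x)$ and $\xi:=x_n-1$. Proposition 2.3 gives $|y_i|\le2\delta$. Hence $|x_i-1|\le3\delta$ for $i<n$. With $r_i=\sqrt{x_i^2+y_i^2}$, the gradient of $\varphi^2/2$ at $(x_i,y_i)$ is $(\tau_iw_i,w_i)$, where
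$$\Phi_i(x)=-y_i\Big(1-\frac{y_i}{r_i+x_i}\Big),\qquad w_i=-\Phi_i(x)\Big(1-\frac{y_i}{r_i}\Big),\qquad\tau_i=\frac{y_i^2}{(r_i+x_i)(r_i-y_i)}.$$
So $-\Phi_i(x)$ and $w_i$ equal $y_i$ up to factors in $[0.99,1.01]$, and $w_i^2/8\le\tau_i\le4w_i^2$. Since $y_1=\delta$, we have $\|\Phi(x)\|\ge0.99\,\delta$ on $\mathcal T$. The gradient $g:=\nabla\Psi(x)$ satisfies
$$g_i=\tau_iw_i-w_{i+1}\quad(i<n),\qquad g_n=(\tau_n+2\varepsilon\xi)w_n,\qquad\|g\|\le2\delta.\tag{12}$$

*Step 2: Newton directions are rejected on $\mathcal T$.* For $0\le\mu\le\delta^2/(8n)$, we have $a_i\le2(y_i^2+2\mu)\le2.4\,\delta^2$ and $0.99\le b_i\le1.01$. Thus $J_\mu(x)$ is bidiagonal, with subdiagonal entries $-b_i$ and diagonal entries of modulus at most $3\delta^2$. Any solution of $J_\mu(x)d=\Phi(x)$ therefore satisfies
$$|d_1|\ge\frac1{4\delta},\qquad|d_i|\ge\frac{0.99|d_{i-1}|-\delta}{3\delta^2}\ge\frac{|d_{i-1}|}{4\delta^2}\quad(i>1).$$
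Hence $\|d\|\ge\delta(2\delta)^{-2n}\ge1$, and $\rho\|d\|^p\ge\rho\|d\|^2>\delta^2\ge\|\Phi(x)\|^2$.

*Step 3: The last gradient component.* Put
$$\overline w_i:=\tfrac14(5\delta)^{3^{i-1}},\qquad\underline w_i:=4(\delta/5)^{3^{i-1}},\qquad P:=\overline w_n.$$
Then $\overline w_{i+1}=16\overline w_i^3$, $\underline w_{i+1}=\underline w_i^3/16$, $\underline w_1\le w_1\le\overline w_1$, and $\varepsilon\in\{0,64P^2\}$.

By (12), $|w_{i+1}|\le4|w_i|^3+\|g\|$. Using $(a+b)^3\le4a^3+4b^3$ for $a,b\ge0$ and $128\|g\|^2\le1$, we get by induction
$$|w_i|\le\overline w_i+2\|g\|.\tag{13}$$
If $\|g\|\le\underline w_n$, then (12) gives inductively $w_{i+1}\ge\underline w_i^3/8-\underline w_n\ge\underline w_{i+1}$. Consequently,
$$w_n\le0\quad\Longrightarrow\quad\|g\|>\underline w_n.\tag{14}$$

Call $x$ *ordinary* if $0<w_n\le2P$. We claim that $|g_n|\le\|g\|^2$ at all other points of $\mathcal T$.

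If $|w_n|>2P$, then $|w_n|\le4\|g\|$ by (13), and $\varepsilon\le16w_n^2$. Hence
$$|g_n|\le20|w_n|^3\le1280\|g\|^3\le\|g\|^2.$$
If $-2P\le w_n\le0$, then (14) and $3125\,\delta\le1$ give
$$|g_n|\le160P^3=\tfrac52(125\delta^3)^N\le16(\delta^2/25)^N\le\|g\|^2.$$

*Step 4: Invariance.* Suppose that $x^0,\dots,x^k\in\mathcal T$. By Step 2, the steps from these points are gradient steps. So $\|\Phi(x^{k+1})\|\le\delta$, and $|x_i^{k+1}-1|\le5\delta$ for $i<n$. It remains to bound $\xi^{k+1}$.

By Step 3 and property 3, the steps from non-ordinary points change $\xi$ in total by at most
$$\sum_{j\le k}t_j\|\nabla\Psi(x^j)\|^2\le\frac{\delta^2}{2\sigma}\le\frac18.$$

If $\varepsilon=0$, a step from an ordinary point changes $\xi$ by at most $32P^3=\frac12(5\delta)^{3^n}$. Thus $|\xi^{k+1}|\le\frac18+\frac18+\frac14$ as long as $k+1\le\frac12(5\delta)^{-3^n}$. This proves (a).

If $\varepsilon=64P^2$, a step of size $t$ from an ordinary point replaces $\xi$ by
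$$(1-\beta)\xi+\beta\Big(-\frac{\tau_n}{2\varepsilon}\Big),\qquad\beta:=2t\varepsilon w_n\in(0,1).$$
Since $\tau_n/(2\varepsilon)\le\frac18$, this step does not increase $\max\{|\xi|,\frac18\}$. Hence $|\xi^{k+1}|\le\frac14$ for every $k$, which proves (b). □

For example, take the values $\rho=10^{-18}$ and $\sigma=10^{-4}$ from [10], together with $n=2$ and $\delta=10^{-4}$. Part (a) then gives more than $10^{29}$ iterations on a linear problem in two variables.

**Theorem 7.2.** *Fix $n\ge2$ and the parameters of Algorithm 5.1. For all sufficiently small $\delta$, both values of $\varepsilon$ and every $x^0\in U$, Algorithm 5.1 applied to (11) reaches $\|\Phi(x^k)\|\le\delta/4$ within $O(\delta^{-4n})$ iterations. Moreover, it converges Q-quadratically to the solution.*

**Proof.** For small $\delta$, Proposition 3.1 (a) gives $\|\Phi\|\le\frac12$ on $\mathcal L$. So $|\min\{x_i,F_i(x)\}|\le1$ there, and in particular $x_i\ge-1$. If $x_i>1$, then $F_i(x)\le1$. This implies $h(x_1)\le1$ for $i=1$, and $h(x_i)\le x_{i-1}$ for $i>1$. By induction, $\mathcal L\subseteq[-1,4]^n$.

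Theorem 6.2 therefore applies with defect at most $4\varepsilon=O(\delta^6)$ and a constant $C$ independent of $\delta$. For small $\delta$, it gives $\|\Phi(x^k)\|\le\delta/4$ for all $k\ge(4C/\delta)^{4n}$.

Now let $x$ be an accumulation point. Then $|\min\{x_i,F_i(x)\}|\le\delta/2$. Starting from $F_1(x)\ge\delta$, we find successively that $|x_i|\le\delta/2$ for all $i$ and $F_i(x)\ge\frac12$ for $i>1$. For every $\mu>0$, the first $n-1$ diagonal entries of the triangular matrix $J_\mu(x)$ are $a_i>0$. The last one is at least $1-\delta-8\varepsilon>0$. Hence $J_\mu(x)$ is nonsingular.

By Theorem 6.1, $x$ is stationary for $\Theta$. So (2) and Proposition 3.1 (c) force $s(x)=0$, that is, $x=0$. Theorem 6.3 completes the proof. □

## 8 Final Remarks

The regularizing effect suggested in [10] can be quantified exactly. With $\mu$ proportional to the squared residual, smoothing attains the best gradient and defect exponents of all regular merit functions. For $n\ge2$, no separable regular merit function attains either one.

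The lower bounds concern functions of $(x,F(x))$ which are at least weakly regular. We do not know whether $m\ge n+1$ holds for every $C^1$ merit function comparable to $\Psi$. The rate in Theorem 6.2 is not claimed to be optimal, either for Algorithm 5.1 or among all algorithms. For general $F$, the stationary points of $\Theta$ need not be solutions and may differ from those of $\Psi$.

Theorem 7.1 applies to the algorithm analysed in [10], and not to its implementation with a nonmonotone line search. Our analysis assumes that (3) is solved exactly, and we have made no numerical tests.
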